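# On the sharpness of the outlier strategy for Conjugate Gradients with random eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the conjugate gradient method is often bounded by choosing an interval, placing a zero of a polynomial at each eigenvalue outside it, and using the remaining zeros to minimize the supnorm on the interval. We determine how much this strategy loses after $tN+O(1)$ steps when the $N$ eigenvalues are independent samples from a bounded density with compact support in $(0,\infty)$. We assume that the associated constrained energy problem is nondegenerate and that its set $S(t)$ is a single interval, near which the density is smooth and positive. Then the bound given by the best interval exceeds the worst-case error by a factor $N^{\gamma+o(1)}$ in probability, with an explicit $\gamma>0$. For the interval $S(t)$ itself the exponent is random, and we find its limit law.

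*AMS subject classification:* 65F10, 31A15, 41A10, 60F05.

*Key words:* Conjugate gradient method, outliers, constrained equilibrium problem, random nodes.

## 1 Introduction

Consider the Conjugate Gradient (CG) method, in exact arithmetic, for a positive definite matrix with spectrum $\Lambda$. The largest possible relative error in the energy norm after $n$ steps is, see [10],

$$E_n(\Lambda)=\min_{p\in\mathcal P_n}\|p\|_\Lambda .$$

Here $\mathcal P_n$ consists of the polynomials of degree at most $n$ with $p(0)=1$, and $\|\cdot\|_S$ is the supnorm on $S$. A classical way to estimate this quantity, see e.g. [1], is to treat the eigenvalues outside a set $S$, usually an interval, as outliers:

$$E_n(\Lambda)\le E_n(\Lambda;S):=\min\{\|p\|_S:\ p\in\mathcal P_n,\ p=0\text{ on }\Lambda\setminus S\}. \tag{1.1}$$

The minimum is $+\infty$ if there are more than $n$ outliers.

Beckermann and Kuijlaars [4] studied spectra $\Lambda_N$ with an asymptotic distribution $\sigma$, as $n/N\to t$. Under mild conditions they proved

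$$\limsup\frac1N\log E_n(\Lambda_N)\le-\int_0^t g_{S(\tau)}(0,\infty)\,d\tau , \tag{1.2}$$

with equality for well separated eigenvalues. Here $g_S$ is a Green function, and the sets $S(\tau)$ come from the constrained energy problem of Rakhmanov [12]. In [5] they showed that no fixed set $S$ in (1.1) improves on (1.2), and that $S=S(t)$ attains it if $\sigma(\partial S(t))=0$.

These statements do not see factors $e^{o(N)}$, and so they leave the following question.

**Problem 1.1** Suppose that $S(t)$ is an interval and that $\Lambda_N$ is a typical sample from $\sigma$. By what factor does (1.1) overestimate $E_n(\Lambda_N)$ for $S=S(t)$? Can the loss be removed by adapting the interval to the sample?

We solve this problem for $N$ independent eigenvalues and $n=tN+O(1)$, under the three conditions of Section 2. They require in particular that $S(t)=[a,b]$ has two nondegenerate endpoints inside the support of $\sigma$. Each endpoint contributes an explicit positive number, $\gamma_a$ or $\gamma_b$, and

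$$\inf_{J\text{ interval}}E_n(\Lambda_N;J)=N^{\gamma_a+\gamma_b+o(1)}\,E_n(\Lambda_N) \tag{1.3}$$

in probability. For $J=S(t)$ the exponent converges in law to $\gamma_a(1+G_a^2)+\gamma_b(1+G_b^2)$, where $G_a,G_b$ are independent standard normal variables. Adapting the interval thus removes half of the mean of this limit. For uniformly distributed eigenvalues, $\gamma_a+\gamma_b$ tends to infinity as $t\to1$. See Theorem 3.1 and Remark 2.2.

**Remark 1.2** The closest earlier work is that of Beckermann and Helart [3]. For outliers on one side of the interval they estimate $E_n(\Lambda;J)$ by Green functions up to a universal constant, and they deduce a version of (1.2) for a single matrix. The comparison in (1.3) also requires $E_n(\Lambda_N)$ itself up to a factor $N^{o(1)}$. The fine results on discrete extremal polynomials in [2, 13] concern regularly spaced nodes. CG for Wishart matrices, a different random model, is studied in [7].

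The main tool is a sum rule, proved in Section 4. It gives the mean loss without any description of the extremal polynomial near $a$ and $b$, where the loss arises. It is modelled on the loop equations of random matrix theory [11], and uses the duality between a constrained measure and the unused part of its constraint [8].

## 2 The constrained energy problem

Write $U^\mu(z)=-\int\log|z-x|\,d\mu(x)$ and $I(\mu)=\int U^\mu d\mu$, and let $\mu'$ denote the density of $\mu$. Fix a probability measure $\sigma$ and $t\in(0,1)$.

**Condition 1** The measure $\sigma$ has a bounded density and compact support in $(0,\infty)$.

Let $\mu_t$ minimize $I(\mu)$ among probability measures with $t\mu\le\sigma$, and put $S(t)=\operatorname{supp}(\sigma-t\mu_t)$. There is a constant $F_t$ such that $U^{\mu_t}\le F_t$, with equality on $S(t)$, see [8, 12].

**Condition 2** The set $S(t)$ is an interval $[a,b]$, the density $\sigma'$ is positive and $C^\infty$ in a neighborhood of $[a,b]$, and $U^{\mu_t}<F_t$ on $\mathbb R\setminus[a,b]$.

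**Condition 3** The density of $\sigma-t\mu_t$ is $H(x)\sqrt{(x-a)(b-x)}$, where $H$ is positive and $C^\infty$ on $[a,b]$.

The letter $e$ as an index ranges over $\{a,b\}$. We define

$$\gamma_e=\frac{\sigma'(e)\sqrt{ab}}{2\pi e\,(b-a)H(e)},\qquad c_e=\frac{4\gamma_e}{\sigma'(e)},\qquad \alpha_e=\frac{\sqrt{ab}}{e\sqrt{b-a}}, \tag{2.1}$$

and

$$S_0=[a,b],\qquad h_0=\sigma-t\mu_t,\qquad V=t(F_t-U^{\mu_t}),\qquad d(x)=\min(|x-a|,|x-b|).$$

Fix a compact interval $K\subset(0,\infty)$ with $\operatorname{supp}\sigma$ in its interior. Let $\mathcal S$ be the family of compact subsets of $K$ of positive capacity. The constants $C,c>0$ never depend on $N$, on the sample, or on $S\in\mathcal S$.

For $S\in\mathcal S$, let $g_S(z,y)$ and $\omega_S^z$ be the Green function and harmonic measure of $\overline{\mathbb C}\setminus S$. We abbreviate $g_S=g_S(\cdot,0)$ and $\omega_S=\omega_S^0$, so that

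$$g_S(z)=g_S(\infty)-\log|z|-U^{\omega_S}(z).$$

The index is omitted when $S=S_0$, and we put $w_S=g_S-g$. If $\zeta$ is a signed measure on $K$ of finite energy and $u=\text{const}-U^\zeta$, the balayage formula [14, Chapter II] reads

$$u(z)=\zeta(K)\,g_S(z,\infty)-\int g_S(z,\cdot)\,d\zeta+\int u\,d\omega_S^z,\qquad z\notin S. \tag{2.2}$$

Let $R(z)=\sqrt{(z-a)(z-b)}$, with $R(z)\sim z$ at infinity. For $x\in S_0$, and for real $x,y\notin S_0$, respectively,

$$\frac{d\omega^z}{dx}=\frac1{\pi|R(x)|}\operatorname{Re}\frac{R(z)}{z-x},\qquad \partial_xg(x,y)=\frac{R(y)}{(y-x)R(x)}. \tag{2.3}$$

Condition 3 shows that, near $S_0$, the function $V'-\pi HR\,\mathbf 1_{\mathbb R\setminus S_0}$ is smooth, where $H$ is extended smoothly. This function vanishes on $S_0$. Hence, as $x\to e$,

$$\omega'\sim\frac{\alpha_e}{\pi\sqrt d},\quad h_0'\sim\frac{2\alpha_e\sqrt d}{\pi c_e}\quad\text{in }S_0;\qquad g\sim2\alpha_e\sqrt d,\quad V\sim\frac{4\alpha_ed^{3/2}}{3c_e}\quad\text{off }S_0, \tag{2.4}$$

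and these relations may be differentiated once. In particular $\omega'\sim c_e|h_0''|$ and $g\sim c_e|V'|$.

By (2.2), the quantity

$$D(S):=\int g_S\,dh_0+\int V\,d\omega_S=V(0)-t\,g_S(\infty)+\int g_S\,d\sigma \tag{2.5}$$

is nonnegative and vanishes for $S=S_0$. It plays the role of the Mhaskar–Saff functional [14, Chapter IV]. From (2.4) and Condition 2,

$$D(S)\asymp\int_{S_0}g_S\sqrt d\,dx+\int_{K\setminus S_0}d^{3/2}\,d\omega_S . \tag{2.6}$$

We also use the form

$$[f_1,f_2]=\frac1{2\pi^2}\iint\frac{(f_1(x)-f_1(y))(f_2(x)-f_2(y))}{(x-y)^2}\,dx\,dy,\qquad [f]^2=[f,f].$$

If $\tau$ has mass zero and finite energy and $v=\text{const}-U^\tau$, then $[v]^2=I(\tau)$ and $\int f\,d\tau=-[f,v]$. For smooth $f$ supported in a fixed interval this gives

$$\int f\,d\tau=-\int v\,\mathcal Df\,dx,\qquad \Big|\int f\,d\tau\Big|\le C\|f\|_{C^2}\int\frac{|v|\,dx}{1+x^2}, \tag{2.7}$$

where $\mathcal Df(x)=\pi^{-2}\,\mathrm{p.v.}\!\int(f(x)-f(y))(x-y)^{-2}dy$.

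We now perturb the constraint. For $\theta>0$ and a signed measure $\eta$ on $K$ with mass zero and bounded density, let

$$Z_\theta(\eta)=\sup_{S\in\mathcal S}\Big(-\int w_S\,d\eta-\theta ND(S)\Big).$$

This is nonnegative, convex in $(\theta,\eta)$, and nonincreasing in $\theta$. Since $\int w_S\,d\eta=\int U^\eta d(\omega-\omega_S)$, any $S$ at which the expression in parentheses is nonnegative for $\theta=1$ satisfies

$$ND(S)\le2\|U^\eta\|_\infty,\qquad ND(S)\le2Z_{1/2}(\eta). \tag{2.8}$$

**Lemma 2.1** *Put $\vartheta=\theta N\sigma+\eta$. Among the measures $h\ge0$ on $K$ with $(\vartheta-h)(K)=\theta tN$, exactly one minimizes $I(\vartheta-h)$. It satisfies $h\le\vartheta^+$. For a suitable constant, $u=\mathrm{const}-U^{\vartheta-h}$ is nonnegative on $\mathbb C$ and vanishes on $\operatorname{supp}h$. The supremum $Z_\theta(\eta)$ is attained at $\operatorname{supp}h$, and*

$$Z_\theta(\eta)=\int u\,d\omega+\int g\,dh,\qquad \|u-\theta NV\|_\infty\le2\|U^\eta\|_\infty . \tag{2.9}$$

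**Proof.** This is an equilibrium problem on $K$ with the continuous external field $-U^\vartheta$. Existence, uniqueness and the properties of $u$ on $K$ follow from [14, Theorems I.1.3 and I.4.8]. The minimum principle gives $u\ge0$ on $\mathbb C$.

De la Vallée Poussin's theorem [14, Theorem IV.4.5] says that if finite potentials of positive measures satisfy $U^{\mu_1}\le U^{\mu_2}+\text{const}$, then $\mu_2\le\mu_1$ on the set of equality. With $\mu_1=\vartheta^+$ and $\mu_2=h+\vartheta^-$ it gives $h\le\vartheta^+$.

Let $D_z(S)=\int g_S(z,\cdot)\,dh_0+\int V\,d\omega_S^z\ge0$. Applying (2.2) to $u$ and $V$ gives

$$u(z)=\theta N\big(V(z)-D_z(S)\big)-\int g_S(z,\cdot)\,d\eta+\int u\,d\omega_S^z+\int g_S(z,\cdot)\,dh . \tag{2.10}$$

The last two terms are nonnegative and vanish for $S=\operatorname{supp}h$, while $D_z(S_0)=0$. Taking $z=0$ proves the assertions on $Z_\theta$. By (2.2), the integral against $\eta$ is at most $2\|U^\eta\|_\infty$ in modulus. The choices $S=S_0$ and $S=\operatorname{supp}h$ then bound $u-\theta NV$ from below and above. For $z\in S$ the respective bound is trivial. □

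**Remark 2.2** Let $\sigma$ be uniform on $[x_0-1,x_0+1]$, where $x_0>1$, and put $r=\sqrt{1-t^2}$. By [12, 13], $S(t)=[x_0-r,x_0+r]$ and

$$h_0'(x)=\frac1\pi\arctan\frac{\sqrt{r^2-(x-x_0)^2}}t .$$

Also $V=\int_0^tg_{S(\tau)}(\cdot,\infty)\,d\tau$ is positive off $S(t)$. So Conditions 1–3 hold for every $t\in(0,1)$, with $H(e)=1/(\pi t)$, and

$$\gamma_a+\gamma_b=\frac{t\,x_0}{4\sqrt{(1-t^2)(x_0^2-1+t^2)}} .$$

## 3 The main theorem

**Theorem 3.1** *Assume Conditions 1, 2 and 3. Let $\Lambda_N=\{\lambda_1,\dots,\lambda_N\}$ consist of independent points with law $\sigma$, and let $n=tN+O(1)$. Then the following hold as $N\to\infty$.*

*(a) With the infimum taken over all compact intervals $J$,*

$$\frac1{\log N}\log\frac{\inf_JE_n(\Lambda_N;J)}{E_n(\Lambda_N)}\longrightarrow\gamma_a+\gamma_b\qquad\text{in probability.}$$

*(b) With $G_a,G_b$ independent standard normal variables,*

$$\frac1{\log N}\log\frac{E_n(\Lambda_N;S(t))}{E_n(\Lambda_N)}\longrightarrow\gamma_a(1+G_a^2)+\gamma_b(1+G_b^2)\qquad\text{in law.}$$

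We reduce the theorem to three propositions. Put $L=\log N$, and let $o_P$ and $O_P$ refer to convergence and boundedness in probability.

Let $\kappa(x)=N\kappa_*(Nx)$, where $\kappa_*$ is a fixed smooth even probability density supported in $[-1,1]$. Let $\kappa_y$ be the measure with density $\kappa(\cdot-y)$, and let $\bar\sigma=\kappa*\sigma$. The sampling noise and the *gain* of a set are

$$\nu=\sum_{j=1}^N(\kappa_{\lambda_j}-\bar\sigma),\qquad M(S)=-\int w_S\,d\nu-ND(S).$$

Let $r_1=N^{-1/2}L^5$ and $W=[a-r_1,b+r_1]$. Put $\tilde\kappa_y=\kappa_y$ for $y\in W$. For $y\notin W$, let $\tilde\kappa_y$ be the $\sigma$-average of $\kappa_x$ over $x\notin W$, which has uniformly bounded density. We split $\nu$ into

$$\nu_{\rm near}=\sum_j(\tilde\kappa_{\lambda_j}-\bar\sigma),\qquad \nu_{\rm far}=\nu-\nu_{\rm near}.$$

Both are sums of independent centered measures of mass zero. Moreover, $\nu_{\rm near}$ is the conditional expectation of $\nu$ given the indices and positions of the points in $W$.

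Let $\mathcal G$ be the event that

$$|\nu(B)|+|\nu_{\rm near}(B)|\le L^2\sqrt{N|B|}\qquad\text{for all intervals }B. \tag{3.1}$$

Bernstein's inequality, with a union bound over endpoints in a grid of mesh $N^{-5}$, gives $\mathbb P(\mathcal G^c)=O(N^{-k})$ for every $k$. On $\mathcal G$, integration by parts shows that the potentials of $\nu$ and $\nu_{\rm near}$ are uniformly $O(\sqrt NL^2)$.

For real $y\notin S_0$ let

$$\varphi_e(y)=\frac{R(y)}{(y-e)\sqrt{b-a}},\qquad X_e=\frac1{\sqrt{NL}}\int\varphi_e\,d\nu_{\rm far}.$$

We have $\varphi_e^2\sim1/d$ near $e$, the product $\varphi_a\varphi_b$ is constant, and $\log(1/r_1)\sim L/2$. The summands of $X_e$ tend to zero uniformly. So by the central limit theorem,

$$X=(X_a,X_b)\longrightarrow\Big(\sqrt{\sigma'(a)/2}\;G_a,\ \sqrt{\sigma'(b)/2}\;G_b\Big)\qquad\text{in law.} \tag{3.2}$$

For $s\in\mathbb R^2$ let $J(s)=[a+s_a,b-s_b]$. For $\ell\in\mathbb R^2$, let $J_\ell$ be the interval $J(s)$ with $s_e=\ell_e\sqrt{L/N}/\alpha_e$. Finally, put

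$$Y(S)=n\,g_S(\infty)-\sum_j(\kappa*g_S)(\lambda_j).$$

**Proposition 3.2** $\displaystyle\ \sup_{S\in\mathcal S}M(S)=L\sum_e\big(\gamma_e+\tfrac12c_eX_e^2\big)+o_P(L)$.

**Proposition 3.3** *The supremum of $M(J)$ over intervals $J\in\mathcal S$ is $\frac L2\sum_ec_eX_e^2+o_P(L)$. For fixed $\ell$,*

$$M(J_\ell)=-L\sum_e\Big(\ell_eX_e+\frac{\ell_e^2}{2c_e}\Big)+o_P(L).$$

**Proposition 3.4** *We have*

$$-\log E_n(\Lambda_N)=Y(S_0)+\sup_{S\in\mathcal S}M(S)+o_P(L), \tag{3.3}$$

*and, uniformly over intervals $J\in\mathcal S$,*

$$-\log E_n(\Lambda_N;J)\le Y(S_0)+M(J)+o_P(L). \tag{3.4}$$

*For $J=J_\ell$ with $\ell$ fixed, (3.4) holds with equality.*

**Proof of Theorem 3.1.** Part (b) follows from Proposition 3.2, Proposition 3.4 with $\ell=0$, and (3.2).

In (a) we may replace $J$ by $J\cap K$. By Proposition 3.3 and (3.4),

$$-\log\inf_JE_n(\Lambda_N;J)\le Y(S_0)+\frac L2\sum_ec_eX_e^2+o_P(L).$$

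Since $X$ is tight, the reverse inequality follows by using $J_\ell$ with $\ell$ in a fine finite net of a large square. Comparison with (3.3) and Proposition 3.2 proves (a). □

## 4 A sum rule

The functions $1,\varphi_a,\varphi_b$ are linearly independent on every interval. We can therefore fix smooth signed measures $\beta^a,\beta^b$ of mass zero, compactly supported in the interior of $K\setminus S_0$, with $\int\varphi_e\,d\beta^{e'}=\delta_{ee'}$. For $m\in\mathbb R^2$ put

$$\beta_m=\sqrt{NL}\,(m_a\beta^a+m_b\beta^b).$$

**Lemma 4.1** *For fixed $\theta>0$ and $m\in\mathbb R^2$,*

$$\mathbb E\,Z_\theta(\nu+\beta_m)=\frac L{2\theta}\sum_ec_e\big(\sigma'(e)+m_e^2\big)+o(L).$$

**Proof.** Apply Lemma 2.1 with $\eta=\nu+\beta_m$, and write

$$Z=Z_\theta(\eta),\qquad \tau=\eta+\theta Nh_0-h,\qquad v=u-\theta NV=\text{const}-U^\tau .$$

We call a quantity *negligible* if it is $o(L+\mathbb EZ)$. All random variables below are bounded by fixed powers of $N$, so $\mathcal G^c$ contributes $o(1)$ to their expectations. On $\mathcal G$ we have $\|v\|_\infty\le C\sqrt NL^2$. Hence, for large $N$, $u>0$ and $h=0$ outside any fixed neighborhood of $S_0$.

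*Step 1: the interior of $S_0$.* We show that

$$\mathbb E\int\chi^2u\,dx\quad\text{is negligible for each fixed }\chi\in C_c^\infty(a,b). \tag{4.1}$$

We have $u=v$ on $S_0$ and $\int\chi^2u\,dh=0$. Therefore

$$\theta N\int\chi^2u\,dh_0+[\chi^2v,v]=-\int\chi^2u\,d\nu .$$

Moreover,

$$[\chi^2v,v]=[\chi u]^2-\frac1{2\pi^2}\iint v(x)v(y)\frac{(\chi(x)-\chi(y))^2}{(x-y)^2}\,dx\,dy .$$

The last integral is $O(\|v\|_\infty\int_{S_0}u\,dx)$. By (2.9) this is $o(N)Z$ on $\mathcal G$.

Write $\chi\nu=\nu_1+\nu_2$, where $\nu_1$ is the convolution of $\chi\nu$ with the uniform law on $[-L^6/N,L^6/N]$. By (3.1), $|\nu_1'|\le CN/L$, and so $\int\chi u\,d\nu_1=o(N)Z$ on $\mathcal G$. The measure $\nu_2$ is a sum of $N$ independent centered measures, each of mass zero and energy $O(\log L)$. Thus $\mathbb EI(\nu_2)\le CN\log L$. Since $|\int\chi u\,d\nu_2|\le[\chi u]^2+I(\nu_2)/4$, we obtain (4.1).

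*Step 2: an exact identity.* Choose an open interval containing $S_0$ on which $\sigma'$ is smooth and positive, and which avoids the supports of $\beta^a,\beta^b$. Fix a smooth function $\xi$ with compact support in it such that

$$\xi\sigma'=c_a\sigma'(a)\ \text{ near }a,\qquad \xi\sigma'=-c_b\sigma'(b)\ \text{ near }b .$$

Since $\tau$ has a bounded density, the antisymmetry of the Hilbert transform gives

$$Q(\tau):=\frac12\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\tau(x)\,d\tau(y)=\int\xi v'\,d\tau .$$

Now $u'=0$ almost everywhere on $\{u=0\}$, so $v'=-\theta NV'$ holds $h$-almost everywhere. Inserting the definition of $\tau$ and integrating by parts on $S_0$, we find

$$\theta N\Big(\int_{S_0}u\,(\xi h_0')'\,dx-\int\xi V'\,dh\Big)=\int\xi v'\,d\nu-Q(\tau). \tag{4.2}$$

By (2.4), $(\xi h_0')'\sim\omega'$ and $-\xi V'\sim g$ at both endpoints. Away from the endpoints, (4.1) applies inside $S_0$, and $h$ vanishes outside $S_0$ on $\mathcal G$. In view of (2.9), the expression in parentheses therefore has mean $\mathbb EZ$, up to a negligible error.

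*Step 3: the quadratic term.* Let $\operatorname{Bal}$ denote balayage onto $S_0$, and put

$$\tau_0=\eta-\operatorname{Bal}\eta,\qquad v_0(z)=-\int g(z,\cdot)\,d\eta=\text{const}-U^{\tau_0}(z).$$

By (2.10), $(v-v_0)(z)=\int u\,d\omega^z+\int g(z,\cdot)\,dh\ge0$. This function is harmonic in the upper half plane, so

$$\int\frac{|v-v_0|}{1+x^2}\,dx\le\pi\,(v-v_0)(i)\le CZ .$$

The kernel of $Q$ is smooth. Applying (2.7) in each variable gives, on $\mathcal G$,

$$|Q(\tau)-Q(\tau_0)|\le C(\|v\|_\infty+\|v_0\|_\infty)Z=o(N)Z .$$

The measure $\nu-\operatorname{Bal}\nu$ is a sum of $N$ independent centered measures of bounded variation. Hence $\mathbb EQ(\tau_0)=Q(\beta_m-\operatorname{Bal}\beta_m)+O(N)$.

Let $\Psi(z)=\int(z-x)^{-1}d(\beta_m-\operatorname{Bal}\beta_m)(x)$. By (2.3),

$$\Psi(z)=-\frac1{R(z)}\int\frac{R(y)}{y-z}\,d\beta_m(y).$$

So $\Psi^2$ is meromorphic near $S_0$, with at most simple poles at $a,b$ and residues $-NLm_a^2$ and $NLm_b^2$.

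As a functional of $\xi$, $2Q(\beta_m-\operatorname{Bal}\beta_m)$ is a compactly supported distribution. Its value at $(z-\cdot)^{-1}$ is $\Psi(z)^2$. Near $S_0$ it therefore equals $NL(m_b^2\delta_b-m_a^2\delta_a)$. Since $\xi(a)=c_a$ and $\xi(b)=-c_b$,

$$-\frac1N\mathbb EQ(\tau)=\frac L2\sum_ec_em_e^2+\text{negligible}. \tag{4.3}$$

*Step 4: moving one eigenvalue.* The measure $\vartheta^\circ=\vartheta-\kappa_{\lambda_1}$ is independent of $\lambda_1$. Put $\vartheta^y=\vartheta^\circ+\kappa_y$. Solve the minimization problem of Lemma 2.1 for these two measures, requiring that

$$\zeta^\circ=\vartheta^\circ-h^\circ\quad\text{and}\quad\zeta^y=\vartheta^y-h^y$$

both have mass $\theta tN$. Call the resulting functions $u^\circ$ and $u^y$. The properties of $h$ and $u$, and formula (2.10), did not use that $\eta$ has mass zero.

Let $f_y=u^y-u^\circ$ and $\Delta_y=\zeta^y-\zeta^\circ=\kappa_y-h^y+h^\circ$. By symmetry and independence,

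$$\frac1N\mathbb E\int\xi v'\,d\nu=\mathbb E\int d\sigma(y)\int\xi f_y'\,d(\kappa_y-\bar\sigma). \tag{4.4}$$

Define

$$\Gamma(y)=I(\zeta^y)-I(\zeta^\circ)+2\int u^\circ d\kappa_y=I(\Delta_y)+2\int u^\circ dh^y . \tag{4.5}$$

The second form follows by expanding the energy, and it shows that $[f_y]^2\le\Gamma(y)$.

Up to a constant, $I(\zeta^y)$ is the squared distance in the energy norm from a point moving smoothly with $y$ to a fixed convex set. It is therefore $C^1$, with derivative $-2\int(u^y)'d\kappa_y$. Consequently

$$\Gamma'(y)=-2\int f_y'\,d\kappa_y .$$

The derivatives of $\xi\bar\sigma'$ and of $(\xi-\xi(y))\kappa(\cdot-y)$ are densities of measures with mass zero and bounded energy. After integration by parts, the inner integral in (4.4) is thus

$$-\tfrac12\xi(y)\Gamma'(y)+O\big(\sqrt{\Gamma(y)}\big). \tag{4.6}$$

We need three estimates for $\Gamma$.

First, let $\hat h=h^\circ/h^\circ(K)$. Since $h^\circ\le(\vartheta^\circ)^+$, we have $\mathbb E\|\hat h'\|_{L^2}^2\le C$. Using $h^\circ+\hat h$ as a competitor for $h^y$ gives $\Gamma(y)\le I(\kappa_y-\hat h)$. Hence, uniformly in $y$,

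$$\mathbb E\Gamma(y)\le L+C. \tag{4.7}$$

Second, let $\operatorname{dist}(y,S_0)\ge2r$ with $r>0$ fixed, and put $f(x)=\log^+\big(r/\max(|x-y|,1/N)\big)$. Dirichlet's principle, applied to the radial extension of $f$, gives $[f]^2\le\log(Nr)$. Thus

$$I(\Delta_y)\ge2\int f\,d\Delta_y-[f]^2\ge\log(Nr)-2\int f\,dh^y .$$

By (2.10), $u^\circ\ge\theta NV+v_0$. So $u^\circ\ge f$ on $\mathcal G$ for large $N$, and then $\Gamma(y)\ge\log(Nr)$ by (4.5). For these $y$ we conclude that $\mathbb E\Gamma(y)=L+O(1)$.

Third, the competitor $h^\circ+\kappa_y$ gives $\Gamma(y)\le2\int u^\circ d\kappa_y$. Let $\mu$ be the uniform law on a fixed compact subinterval of $(a,b)$. Since $\int f_{\lambda_1}d\hat h=\int u\,d\hat h\ge0$,

$$\int u^\circ d\mu\le\int u\,d\mu+\int f_{\lambda_1}\,d(\hat h-\mu)\le\int u\,d\mu+\sqrt{\Gamma(\lambda_1)\,I(\hat h-\mu)} .$$

By (4.1) and (4.7), the mean of the right-hand side is negligible. So is the integral of $\mathbb E\Gamma$ over any fixed compact subinterval of $(a,b)$.

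Insert (4.6) in (4.4) and integrate by parts in $y$. Since $(\xi\sigma')'$ vanishes near $a$ and $b$, the three estimates give

$$\frac1N\mathbb E\int\xi v'\,d\nu=\frac12\int(\xi\sigma')'\,\mathbb E\Gamma\,dy+O(\sqrt L)=\frac L2\sum_ec_e\sigma'(e)+\text{negligible}.$$

Together with (4.2) and (4.3), this proves the lemma. □

## 5 Fluctuations of the gain

Formula (2.2) for $S_0$ gives $w_S=w_1-w_2$, where

$$w_1(z)=\int g_S\,d\omega^z,\qquad w_2(z)=\int g(z,\cdot)\,d\omega_S . \tag{5.1}$$

On $S_0$ we have $w_1=g_S$ and $w_2=0$.

**Lemma 5.1** *Let $D(S)\le\rho^2$, where $N^{-1/2}\le\rho\le1$. Then*

$$\int\frac{|w_S|}{1+x^2}\,dx\le C\rho, \tag{5.2}$$

*and on $\mathcal G$,*

$$N\int\Big(\int w_S^+\,d\tilde\kappa_y\Big)^2d\sigma(y)+\sum_j\Big(\int w_S^-\,d\tilde\kappa_{\lambda_j}\Big)^2\le CN\rho^2\log L. \tag{5.3}$$

*With $\kappa_y$ in place of $\tilde\kappa_y$, (5.3) holds with $L$ in place of $\log L$.*

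**Proof.** Put $T=\int g_S\,d\omega<\infty$. For bounded $r>0$, (2.3) gives $\omega^{e+ir}\le Cr^{-1/2}\omega$, and hence

$$g_S(e+ir)\le C(\sqrt r+T/\sqrt r).$$

The function $g_S(z)+\log|z|$ increases with $\operatorname{Im}z\ge0$. By Harnack's inequality, the same bound therefore holds for $g_S(x)$ when $x\in K$ and $d(x)\le r$. Splitting the integral $T$ at $d=\varepsilon\rho$ and using (2.6), we get

$$T\le C\rho/\varepsilon+C\sqrt{\varepsilon\rho}\,(\sqrt\rho+T/\sqrt\rho).$$

A small fixed $\varepsilon$ gives $T\le C\rho$. Off $S_0$ we also have $w_1\le CT/\sqrt d$ on $K$. It follows that

$$g_S\le C\sqrt{d+\rho}\ \text{ on }K,\qquad w_S^+\le\frac{C\rho}{\sqrt{d+\rho}}\ \text{ on }K\setminus S_0. \tag{5.4}$$

Next,

$$\int\tfrac12\log\big(1+\rho^2/(x-e)^2\big)\,d\omega_S(x)\le g_S(e+i\rho)+C\rho^2 .$$

So $\omega_S(d\le\rho)\le C\sqrt\rho$, and (2.6) yields

$$\int_{K\setminus S_0}\sqrt{d+\rho}\;d\omega_S\le C\rho. \tag{5.5}$$

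Thus $w_1(i)+w_2(i)\le C\rho$. Both functions are nonnegative and harmonic in the upper half plane, which proves (5.2).

In (5.3), the points outside $W$ contribute $O(N\rho^2)$ by (5.2). By (5.4) and (2.6),

$$\int_{a-2r_1}^{b+2r_1}(w_S^+)^2dx\le C\rho^2\log(2+r_1/\rho)\le C\rho^2\log L .$$

This bounds the first term.

For the second, let $\mu=\sum_{\lambda_j\in W}\kappa_{\lambda_j}$. On $\mathcal G$ we have $\mu(B)\le CN|B|+L^2\sqrt{N|B|}$. The explicit Green function of $S_0$ satisfies

$$g(x,y)\le C\log\Big(1+\sqrt{d(x)/|x-y|}\Big),\qquad x,y\in K\setminus S_0 .$$

Sum over dyadic ranges of $|x-y|$, and use $\mu(K\setminus S_0)\le CNr_1$. This gives

$$\int g(x,y)^2d\mu(y)\le CN(d(x)+\rho)\log(2+r_1/\rho).$$

Since $w_S^-\le w_2$, Minkowski's inequality and (5.5) give $\int(w_S^-)^2d\mu\le CN\rho^2\log L$. This proves (5.3). The last assertion follows from the same argument with $|K|$ in place of $r_1$. □

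By (5.2) and (2.7), $D(S)\to0$ implies that $\omega_S\to\omega$ weakly. The next lemma shows that the far noise acts only through the two numbers $X_a,X_b$.

**Lemma 5.2** *On $\mathcal G\cap\{|X|\le L\}$ we have, for all $S\in\mathcal S$,*

$$\Big|\int w_S\,d(\nu_{\rm far}-\beta_X)\Big|\le CL^{-2}ND(S).$$

**Proof.** The measure $\eta=\nu_{\rm far}-\beta_X$ lives at distance at least $r_1-1/N$ from $S_0$, and $|\eta(B)|\le CL^2\sqrt{N|B|}$ for all intervals $B$. Put

$$\psi(x)=\int\frac{R(y)}{y-x}\,d\eta(y),\qquad f(x)=\int g(x,y)\,d\eta(y).$$

By (5.1) and (2.3),

$$\int w_S\,d\eta=\int_{S_0}\frac{g_S\,\psi}{\pi|R|}\,dx-\int_{K\setminus S_0}f\,d\omega_S .$$

In view of (2.6), it suffices to prove that $|\psi|\le CNL^{-2}d$ on $S_0$ and $|f|\le CNL^{-2}d^{3/2}$ on $K\setminus S_0$.

The choice of $\beta_X$ gives $\psi(a)=\psi(b)=0$. For $\operatorname{dist}(x,S_0)\le r_1/2$, integration by parts yields

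$$|\psi'(x)|\le CL^2\sqrt N\int_{r_1/2}^\infty s^{-2}ds\le CNL^{-3}.$$

Since $f'=\psi/R$ off $S_0$ and $f(e)=0$, both bounds follow in this range.

For the other $x\in K$, integrate by parts using the distribution function of $\eta$ based at $x$. By (2.3),

$$|f(x)|\le CL^2\sqrt{Nd(x)}\Big(1+\int_K\frac{dy}{\sqrt{|x-y|\,d(y)}}\Big)\le CL^3\sqrt{Nd(x)} .$$

This is at most $CNL^{-2}d(x)^{3/2}$, because $d(x)\ge r_1/2$. □

**Proof of Proposition 3.2.** Let $\Phi(m)=Z_1(\nu_{\rm near}+\beta_m)$. Fix $m$, and let $S$ attain this supremum. By (2.8), $D(S)\le1$ on $\mathcal G$ for large $N$, and $ND(S)\le2Z_{1/2}(\nu_{\rm near}+\beta_m)$. The conditional Jensen inequality and Lemma 4.1 give

$$\mathbb EZ_\theta(\nu_{\rm near}+\beta_m)\le\mathbb EZ_\theta(\nu+\beta_m)=O(L). \tag{5.6}$$

Let $\Phi^{(j)}$ be obtained from $\Phi$ by replacing $\lambda_j$ with an independent copy $\lambda_j'$. Testing it with $S$ gives

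$$\Phi-\Phi^{(j)}\le\int w_S^+\,d\tilde\kappa_{\lambda_j'}+\int w_S^-\,d\tilde\kappa_{\lambda_j}.$$

The Efron–Stein inequality [6, Theorem 3.1] states that $\operatorname{Var}\Phi\le\sum_j\mathbb E(\Phi-\Phi^{(j)})_+^2$. Apply (5.3) with $\rho^2=\max(D(S),1/N)$, and then (5.6). The same argument applies to $\nu$, by the last part of Lemma 5.1. We obtain

$$\operatorname{Var}\Phi(m)=O(L\log L),\qquad \operatorname{Var}Z_1(\nu+\beta_m)=O(L^2). \tag{5.7}$$

The functions $\mathbb E\Phi/L$ are convex and nonnegative. By (5.6) and Lemma 4.1, their upper limit is bounded by a quadratic polynomial. So every subsequence has a further subsequence along which they converge to a convex function $f$ of at most quadratic growth. Along it, $\Phi/L\to f$ in probability at each point, by (5.7). By convexity, this convergence is locally uniform in probability.

By Lemma 5.2, with probability tending to one, $\Phi(X+m)$ lies between the two numbers $Z_{1\pm CL^{-2}}(\nu+\beta_m)$. By convexity in $\theta$, these differ from $Z_1(\nu+\beta_m)$ by at most $CL^{-2}Z_{1/2}(\nu+\beta_m)$. Hence

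$$Z_1(\nu+\beta_m)/L=f(X+m)+o_P(1). \tag{5.8}$$

The left-hand side is bounded in mean square by (5.7), so its expectation passes to the limit. Let $X^*$ be the Gaussian limit in (3.2). Lemma 4.1 gives

$$\mathbb Ef(X^*+m)=\tfrac12\sum_ec_e(\sigma'(e)+m_e^2)\qquad\text{for all }m\in\mathbb R^2 .$$

The function $\sum_e(\gamma_e+\frac12c_em_e^2)$ satisfies the same equation. Convolution with a nondegenerate Gaussian is injective on tempered distributions, so this function equals $f$. The limit does not depend on the subsequence, and (5.8) with $m=0$ is the assertion. □

**Proof of Proposition 3.3.** If $M(J)\ge0$, then $D(J)\le CL^2/\sqrt N$ on $\mathcal G$, by (2.8). Then $\omega_J\to\omega$, and the endpoints of $J$ tend to $a,b$. So we need only consider $J(s)$ with $|s|\le\varepsilon_N$, for some deterministic $\varepsilon_N\to0$.

Insert (2.4), and its analogues for $g_J$ and $\omega_J$, in (2.5). For either sign of $s_e$ a beta integral results, and

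$$D(J(s))=(1+o(1))\sum_e\frac{\alpha_e^2s_e^2}{2c_e}. \tag{5.9}$$

Differentiation of the explicit Green function gives $\partial g_{J(s)}/\partial s_e=\alpha_e\varphi_e$ off $S_0$ at $s=0$. Hence

$$\int w_{J(s)}\,d\beta_X=\sqrt{NL}\Big(\sum_e\alpha_es_eX_e+O(|X||s|^2)\Big). \tag{5.10}$$

It remains to bound $T(s)=\int w_{J(s)}\,d\nu_{\rm near}$. Let $|s|,|s'|\le r$, where $r\ge N^{-1/2}$ is small, and put $\delta=|s-s'|$. The difference $w_{J(s)}-w_{J(s')}$ vanishes on $J(s)\cap J(s')$. On $K$ its modulus is at most

$$C\delta\,\big(\delta+\operatorname{dist}(\cdot,\partial J(s))\big)^{-1/2}.$$

Expanding the fourth moment of a sum of independent centered variables, we find

$$\mathbb E|T(s)-T(s')|^4\le C\Big(N\delta^2\log\Big(2+\frac{r+r_1}\delta\Big)\Big)^2+CN\delta^3\le CN^2r\delta^3(\log L)^2 .$$

The exponent $3$ exceeds the number of parameters, and $T(0)=0$. Kolmogorov's chaining bound therefore gives

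$$\mathbb E\sup_{|s|\le r}|T(s)|^4\le CN^2r^4(\log L)^2 .$$

Apply Markov's inequality at level $\varepsilon Nr^2$, and sum over $r=2^k\sqrt{L/N}$, $k\ge0$. The total probability is $O(\varepsilon^{-4}L^{-2}\log^2L)$. Thus $|T(s)|\le o_P(1)(L+N|s|^2)$ uniformly for small $s$.

Combining this with (5.9), (5.10) and Lemma 5.2, we get, uniformly for $|s|\le\varepsilon_N$,

$$M(J(s))=-\sum_e\Big(\sqrt{NL}\,\alpha_es_eX_e+\frac{N\alpha_e^2s_e^2}{2c_e}\Big)+o_P(1)(L+N|s|^2).$$

Both assertions follow. □

## 6 From Green functions to polynomials

The kernel $k=\kappa*\log|\cdot|-\log|\cdot|$ satisfies $\int|k|^jdx=O(1/N)$ for $j=1,2,3$, and $k(x)=O((Nx)^{-2})$ for $|x|\ge2/N$. In particular $\|U^{\bar\sigma-\sigma}\|_\infty=O(1/N)$. Integrating $g_S$ against $h_0$ shows that $g_S(\infty)\le C(1+D(S))$. Hence (2.5) gives

$$Y(S)=Y(S_0)+M(S)+O(1+D(S)),\qquad S\in\mathcal S. \tag{6.1}$$

The following lemma absorbs the local errors in the proof of (3.3).

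**Lemma 6.1** *Fix $c>0$, and let $\psi\ge0$ satisfy $\int_{K+[-1,1]}\exp(c\psi)\,dx\le L$. Then $\int\kappa*\psi\,d\omega_S\le CL$ for every $S\in\mathcal S$. If $D(S)\le L^2/N$, the integral is $o(L)$, uniformly in $S$ and $\psi$.*

**Proof.** By Jensen's inequality,

$$\exp\big(c\,\kappa*\psi(x)\big)\le CN\int_{|y-x|\le1/N}\exp(c\psi(y))\,dy .$$

So $\kappa*\psi\le CL$ on $K$. For small fixed $\varepsilon>0$, it also follows that $\Omega=\{x\in K:\kappa*\psi>\varepsilon L\}$ is covered by $CLN^{1-c\varepsilon}$ intervals of length $1/N$. It suffices to prove that $\omega_S(\Omega)\to0$. Since $\omega_S\to\omega$, we may restrict attention to a fixed compact interval $B\subset(a,b)$.

Put $r=N^{-1+c\varepsilon/2}$. Choose a smooth $f$ with $0\le f\le1$ and $|f''|\le Cr^{-2}$, equal to one on $\Omega\cap B$ and supported within distance $r$ of that set. Then $\|f\|_{L^1}\le CLN^{-c\varepsilon/2}$.

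On a slightly larger interval $B'\subset(a,b)$ we have $|\mathcal Df|\le C/r$, and elsewhere $|\mathcal Df|\le C\|f\|_{L^1}/(1+x^2)$. Now (2.7), (2.6) and (5.2) give

$$\omega_S(\Omega\cap B)\le\int f\,d\omega-\int w_S\,\mathcal Df\,dx\le C\|f\|_{L^1}+CD(S)/r\to0 .\qquad\square$$

**Proof of Proposition 3.4.** Let $p$ be the extremal polynomial for $E_n(\Lambda_N)$, rescaled so that $\|p\|_{\Lambda_N}=1$. Then $|p(0)|=1/E_n(\Lambda_N)$. By the alternation theorem, $p$ takes the values $\pm1$ alternately at eigenvalues $x_0<\dots<x_n$. So it has $n$ real zeros, separated by eigenvalues, and $p^{-1}([-1,1])\subset\mathbb R$.

*Step 1: a lower bound for $|p(0)|$.* Put $P(x)=\prod_j(x-x_j)$ and $A=\sum_j|P'(x_j)|^{-1}$. Lagrange interpolation gives

$$|p(0)|=|P(0)|\sum_j\frac1{x_j|P'(x_j)|}\ge cA|P(0)| .$$

The function $1/(AP)$ is the Cauchy transform of a measure of total variation one. By Kolmogorov's weak type inequality [9, Chapter III], the set where its modulus exceeds $s$ has length at most $C/s$. Hence $\psi=\log^+(1/|AP|)$ satisfies the hypothesis of Lemma 6.1.

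Apply (2.2) to $\kappa*\log|AP|$. Since the $x_j$ are eigenvalues and $g_S\ge0$,

$$\log|p(0)|\ge Y(S)-\int\kappa*\psi\,d\omega_S-C\qquad\text{for every }S\in\mathcal S. \tag{6.2}$$

The maximizer of $M$ has $ND(S)=O_P(L)$, by (2.8) and Lemma 4.1. So (6.1) and Lemma 6.1 prove the inequality "$\ge$" in (3.3).

*Step 2: an upper bound for $|p(0)|$.* Let $\Lambda'$ consist of the eigenvalues $\lambda$ such that $|p|\le1$ between $\lambda$ and the next larger eigenvalue $\lambda^+$. This set is nonempty, since $p^{-1}([-1,1])$ has at most $n<N$ components. Take $S=\Lambda'+[-1/N,1/N]$, and let $f=\kappa*g_S$, which vanishes on $\Lambda'$. By (2.2),

$$\log|p(0)|=n\,g_S(\infty)-\sum_{p(z)=0}f(z)+\int\kappa*\log|p|\,d\omega_S+O(1). \tag{6.3}$$

In an interval free of $\Lambda'$, the eigenvalues lie in distinct components of $p^{-1}([-1,1])$, and each component contains a zero. So the number of eigenvalues in the interval exceeds the number of zeros in it by at most two. Apply this to the components of the level sets $\{f>s\}\cap K$ and integrate over $s>0$. We get

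$$\sum_jf(\lambda_j)-\sum_{p(z)=0}f(z)\le C\int_K|f'|\,dx\le C+C\int\kappa*\psi_1\,d\omega_S . \tag{6.4}$$

Here $\psi_1$ is the modulus of the Hilbert transform of $\mathbf 1_K\operatorname{sign}f'$. By Zygmund's theorem [9, Chapter III], the integral of $\exp(c\psi_1)$ over $K+[-1,1]$ is bounded, for some absolute $c>0$.

To bound the integral in (6.3), put

$$k_0(x)=\log(1+(Nx)^{-2}),\qquad T(\lambda)=\sum_{\lambda_j\ne\lambda}k_0(\lambda-\lambda_j).$$

Let $\lambda\in\Lambda'$ and $\delta=\min(1/N,\lambda^+-\lambda)$. The interval $(\lambda,\lambda+\delta)$ contains at most one zero. It therefore contains a point $y$ at distance at least $\delta/4$ from all zeros and eigenvalues. We have $|p(y)|\le1$ and $|y-\lambda_j|\ge|\lambda-\lambda_j|/5$. Since eigenvalues separate the zeros,

$$2\log|p(y+i/N)|\le\sum_{p(z)=0}k_0(y-z)\le2k_0(\delta/4)+\sum_jk_0(y-\lambda_j)\le C(1+T(\lambda)).$$

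The function $\log|p+\sqrt{p^2-1}|$ is positive and harmonic in the upper half plane, and differs from $\log^+|p|$ by a bounded amount. Also $|p(x)|\le|p(x+i/N)|$. So Harnack's inequality gives $\log|p(x)|\le C(1+T(\lambda))$ for $|x-\lambda|\le2/N$.

It follows that $\kappa*\log|p|\le C\,\kappa*\psi_2$ on $S$, where

$$\psi_2(x)=\max\{1+T(\lambda_j):|x-\lambda_j|\le2/N\},\qquad\max\emptyset=0 .$$

By independence, $\mathbb E\exp(T(\lambda_j)/4)\le(1+C/N)^N$. Hence the integral of $\exp(\psi_2/4)$ over $K+[-1,1]$ has bounded mean. With probability tending to one, Lemma 6.1 thus applies to $\psi_1+\psi_2$. From (6.3) and (6.4),

$$\log|p(0)|\le Y(S)+C+C\int\kappa*(\psi_1+\psi_2)\,d\omega_S . \tag{6.5}$$

Combine this with (6.2) for $S_0$ and the first part of Lemma 6.1. We obtain $Y(S)\ge Y(S_0)-CL$. Since $M(S)\le Z_{1/2}(\nu)-ND(S)/2$, formula (6.1) now gives $ND(S)=O_P(L)$. The second part of Lemma 6.1 then shows that the integral in (6.5) is $o_P(L)$. This completes the proof of (3.3).

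*Step 3: proof of (3.4).* If $E_n(\Lambda_N;J)$ is finite, then $J$ contains at least $N-n$ eigenvalues, so $|J|\ge c$ on $\mathcal G$. For such intervals, $D(J)$ and $\|\omega_J'\|_{L^{3/2}}$ are bounded. The function $\sum_j|k(\lambda_j-\cdot)|$ has $L^3(K)$-norm $O_P(1)$. By Hölder's inequality, uniformly in $J$,

$$Y^*(J):=n\,g_J(\infty)-\sum_jg_J(\lambda_j)=Y(J)+O_P(1).$$

Let $q\in\mathcal P_n$ vanish on $\Lambda_N\setminus J$. The maximum principle for $\log|q|-n\,g_J(\cdot,\infty)+\sum_jg_J(\cdot,\lambda_j)$ gives $-\log\|q\|_J\le Y^*(J)$. With (6.1), this proves (3.4).

*Step 4: equality for $J=J_\ell$.* In this step $d$ and $R$ refer to $J$. The signed measure

$$\zeta=n\,\omega_J^\infty-\sum_{\lambda_j\notin J}\omega_J^{\lambda_j}$$

has integer mass, and $\zeta+\sum_{\lambda_j\notin J}\delta_{\lambda_j}$ has constant potential on $J$. We first estimate its density.

Recall that the measure on $J$ with mass $\mu_0$ and potential $\phi+\text{const}$ on $J$, for smooth $\phi$, has density

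$$\frac1{\pi|R(x)|}\Big(\mu_0+\frac1\pi\,\mathrm{p.v.}\!\int_J\frac{\phi'(y)|R(y)|}{x-y}\,dy\Big). \tag{6.6}$$

The measure $t\omega_J^\infty-\int_{\mathbb R\setminus J}\omega_J^y\,d\sigma(y)$ is $\sigma|_J$ minus the measure (6.6) with $\phi=U^\sigma$ and $\mu_0=1-t$. For $J=S_0$ it equals $t\mu_t|_{S_0}$. Let $x\mapsto\hat x$ be the increasing affine map of $J$ onto $S_0$. Since $U^\sigma$ is smooth near $S_0$, the expression in parentheses in (6.6) depends smoothly on $\hat x$ and the endpoints. Therefore

$$\mathbb E\zeta'(x)=Nt\mu_t'(\hat x)+O\big(\sqrt{NL/d(x)}\big).$$

The continuous density $t\mu_t'$ is positive on $S_0$. Indeed, it equals $\sigma'$ at the endpoints, and inside it is positive by Hopf's lemma applied to $V$.

With probability tending to one, $\mathcal G$ holds and no eigenvalue lies within $1/(NL)$ of $\partial J$. Let $B$ be an interval starting at an endpoint of $J$. The number of eigenvalues in $B$ then differs from $N\sigma(B)$ by $O(L^3\sqrt{N|B|})$, and by $O(N|B|)$ if $|B|<1/(NL)$. The $y$-derivative of $R(y)/(y-x)$ is $O(d(y)^{-3/2})$. So (2.3) and integration by parts yield

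$$\zeta'(x)=Nt\mu_t'(\hat x)+O\big(L^4\sqrt{N/d(x)}\big). \tag{6.7}$$

Next we damp the endpoints. Put $\delta=N^{-1/10}$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $\|\chi\|_{C^2}\le C\delta^{-2}$, equal to one for $d\le\delta$ and to zero for $d\ge2\delta$. Add to $\zeta$ the measure (6.6) with $\mu_0=0$ and $\phi=N^{1/30}\chi$. The sum $\tilde\zeta$ still satisfies (6.7). The function

$$u(z)=-U^{\tilde\zeta}(z)+\sum_{\lambda_j\notin J}\log|z-\lambda_j|$$

equals $F-N^{1/30}\chi$ on $J$, for a constant $F$. For intervals, (2.2) also holds with point masses. Since $\int\chi\,d\omega_J=O(\sqrt\delta)$, it gives $u(0)=F+Y^*(J)+o(1)$.

Finally we discretize $\tilde\zeta$ by Totik's method [15]. By (6.7), $\tilde\zeta'\asymp N$ where $d\ge L^9/N$. Cut $J$ into two end intervals and a number of middle intervals, as follows.

- Each end interval has length between $L^9/N$ and $2L^9/N$, positive integer mass, and total variation $O(L^9)$. We put a zero of that multiplicity at the corresponding endpoint of $J$.
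- Each middle interval has mass one, and hence length $\asymp1/N$. We put a zero at its center of mass.

Together with the outliers, these zeros define a monic polynomial $q$ of degree $n$.

By Taylor's formula, a middle interval at distance $j/N$ from a real point $x$, with $j\ge1$, contributes $O(j^{-2})$ to $\log|q(x)|-u(x)$. The contributions of the boundedly many closer middle intervals are bounded above. The end intervals contribute at most $CL^{10}$ on $J$, and $o(1)$ in modulus where $d\ge\delta$, in particular at $0$. Since $N^{1/30}\gg L^{10}$,

$$\log\|q\|_J\le F+C,\qquad\log|q(0)|\ge F+Y^*(J)-C .$$

Thus $-\log E_n(\Lambda_N;J)\ge Y^*(J)-C$ with probability tending to one. By Step 3 and (6.1), equality holds in (3.4). □
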